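# Decentralized Spectral Bisection of Bounded-Degree Networks with Square-Root Separators: The Optimal Exponent Is 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wave propagation followed by a local dynamic mode decomposition (DMD) reproduces spectral clustering on a network of $N$ nodes in $4N$ steps. Faster decentralized methods are known, but their running times grow polynomially as the eigenvalue gap closes. We show that the dependence on the gap can be avoided in sublinear time on networks with small separators and sublinear diameter. Messages have $O(\log N)$ bits, weights are polynomially bounded integers, and the gap may be any inverse polynomial. A randomized algorithm then computes any prescribed Laplacian eigenpair in $\tilde O(N^{2/3}+D)$ rounds, where $D$ is the diameter. It applies to every planar network, and to every bounded-degree network whose subgraphs have square-root separators. For the second class the exponent is optimal. There are two-layer weighted networks of diameter $\tilde O(N^{1/3})$ on which *every* algorithm needs $\tilde\Omega(N^{2/3})$ rounds, even to find approximate signs of the second eigenvector. This exceeds the $\sqrt N+D$ scale that governs distributed Laplacian solvers.

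## I. Introduction

Sensor fields, power grids and road systems are weighted graphs in which each agent sees only its own links. Splitting such a network into weakly coupled groups helps with estimation and coordination, and the standard tool is spectral clustering [1]. Each node must learn its own entries of a few Laplacian eigenvectors. The cost that matters is the number of communication rounds.

Kempe and McSherry [2] computed these entries by decentralized orthogonal iteration. Sahai, Speranzon and Banaszuk [3] replaced diffusion by waves. Zhu, Klus and Sahai [4] showed that, in exact arithmetic, a local DMD of $4N$ wave snapshots recovers the eigenpairs. They also observed on examples that fewer snapshots can suffice. Their work raises the question of how many rounds are needed to guarantee the answer of centralized spectral clustering.

The faster methods known to us require a sizeable eigenvalue gap or settle for low accuracy. Maus and de Vos [5] estimate the low eigenvalues in time polynomial in the inverse error. Laplacian systems can be solved in $N^{o(1)}(\sqrt N+D)$ rounds [6], and faster on planar networks [7]. However, the number of solves in inverse iteration grows polynomially with the inverse relative gap. For an arbitrary inverse polynomial gap, we know of no earlier sublinear bound even on planar networks of bounded degree and small diameter. The published lower bounds for these problems and for sparse cuts go up to $\tilde\Omega(\sqrt N+D)$ [5], [6], [8].

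In this work, we determine the exponent for bounded-degree networks with square-root separators, a class that contains the usual bounded-degree models of two-dimensional sensor fields. For polynomial weights and inverse polynomial gaps, Theorem 1 gives an algorithm with $\tilde O(N^{2/3}+D)$ rounds. Theorem 2 shows that the term $N^{2/3}$ is necessary, up to logarithmic factors.

The algorithm solves the time-harmonic wave equation by nested dissection [9], [10]. Sending the dense matrix of a separator to one node would take order $N$ rounds. We instead use separators whose own edges provide enough bandwidth to work on that matrix in parallel. Earlier distributed algorithms based on tree decompositions [11] pay at least the square of the separator size.

The lower bound rests on a statement about orthogonal matrices. Suppose that $\Theta(\log n)$ independent factors are each confined to a subset of $O(n)$, and that the product of the measures of these subsets is at least $e^{-cn^2}$. Then the product of the matrices still has an eigenvalue very near $1$ with inverse polynomial probability. Related work treats exact singularity in communication complexity [12], near-singularity for matrix-vector queries [13], and product mixing for much larger subsets of compact groups [14].

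Section II presents the algorithm, and Section III proves the lower bound. Section IV compares the results with wave equation clustering, and Section V concludes.

## II. Decentralized approach

### A. Spectral clustering and the network model

Let $\mathcal G=(V,E)$ be a connected undirected graph with $N$ nodes, hop diameter $D$, and integer edge weights $1\le \mathbf W_{uv}\le N^a$. Let $\mathbf M$ be the diagonal matrix of weighted degrees. The Laplacian and its symmetric form are
$$\mathbf L=\mathbf I-\mathbf M^{-1}\mathbf W,\qquad \mathbf S=\mathbf M^{1/2}\mathbf L\mathbf M^{-1/2}.$$
Their eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $\mathbf v^{(j)}$ denotes a unit eigenvector of $\mathbf L$. A labelling $\mathbf y\in\{\pm1\}^N$ is a *spectral bisection* if
$$|\mathbf y^T\mathbf v^{(2)}|\ge 0.9\,\|\mathbf v^{(2)}\|_1. \tag{1}$$
Thus nodes carrying five percent of the $\ell_1$ mass may have the wrong sign.

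We use the CONGEST model. Each node initially knows its identifier and its incident weights. In each synchronous round it may send one *word* of $O(\log N)$ bits to each neighbor. Local computation is free. In a connected subgraph of diameter $D'$, any $q$ words can be made known to all nodes in $O(q+D')$ rounds by pipelining on a tree.

We call $\mathcal G$ *$\beta$-separable* if its degrees are at most $\Delta$ and every subgraph on $n$ nodes has a set of at most $c_0n^\beta$ nodes whose removal leaves components of at most $2n/3$ nodes. Among bounded-degree graphs, $\beta=1/2$ holds for planar graphs, graphs with an excluded minor, and disk or nearest-neighbor graphs in the plane. Ball and nearest-neighbor graphs in space have $\beta=2/3$ [15], [16], [17].

The constants $a,\Delta,c_0$ and $\beta\in[1/2,3/4)$ are fixed, and $\tilde O$ hides powers of $\log N$. We put $r=\lceil N^{4\beta/3}\rceil$, so that
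$$Nr^{\beta-1}\le r,\qquad (N/r)^2\le r. \tag{2}$$

The first lemma says that very heavy edges act like contractions.

**Lemma 1.** *Let $\mathbf S_0,\mathbf S_1$ be positive semidefinite, with $\|\mathbf S_1\|\le K$ and all nonzero eigenvalues of $\mathbf S_0$ at least $1/K$. Let the columns of $\mathbf F$ be an orthonormal basis of $\ker\mathbf S_0$. For $h>0$,*
$$\big\|(\mathbf I+h\mathbf S_0+\mathbf S_1)^{-1}-\mathbf F(\mathbf I+\mathbf F^T\mathbf S_1\mathbf F)^{-1}\mathbf F^T\big\|\le K(1+K^2)/h .$$

*Proof.* Write $\mathbf I+h\mathbf S_0+\mathbf S_1=\begin{pmatrix}P&B\\B^T&C\end{pmatrix}$ with respect to the kernel and its complement. By block inversion, the difference equals $Y^T(C-B^TP^{-1}B)^{-1}Y$ with $Y=(-B^TP^{-1},\ I)$. Here $P\succeq I$ and $\|B\|\le K$. The Schur complement of $\mathbf I+\mathbf S_1$ is positive, so $C-B^TP^{-1}B\succeq (h/K)I$. ∎

Suppose $K=N^{O(1)}$ and $h$ is a large power of $N$. By the Weyl and Davis–Kahan inequalities, the lowest eigenvalues of $h\mathbf S_0+\mathbf S_1$ then agree with those of $\mathbf F^T\mathbf S_1\mathbf F$ up to $N^{O(1)}/h$. After multiplication by $\mathbf F$, so do the eigenvectors that have an inverse polynomial gap.

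### B. Compressing the topology

We first build a summary of the network that is small enough to broadcast. The construction combines contraction of well-linked sets [18] with repeated expander decomposition, as in [19].

A *port* is a pair $(e,u)$ of an edge and one of its endpoints, and it is located at $u$. The *ports of a set* $U$ are those with $u\in U$ and $e$ leaving $U$. A set $B$ of ports located in a graph $H$ is *$\phi$-linked in $H$* if every bipartition of $H$ with at least $b$ ports of $B$ on each side is crossed by at least $\phi b$ edges.

Let $\alpha=1/(14\ln(\Delta N))$. A *cell* is a connected set $P$ of at most $r$ nodes whose ports are $\alpha$-linked in $\mathcal G[P]$. Given a partition into cells, $\bar{\mathcal G}$ is the multigraph obtained by contracting each cell and deleting loops. We identify sets of cells with their unions.

**Lemma 2.** *Let $0<\phi\le1$.*

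1. *If $B$ is $\phi$-linked in $\mathcal G[U]$, then $|B|=O(|U|^\beta/\phi)$.*
2. *If $U$ is a union of cells and a set $B$ of their ports is $\phi$-linked in $\bar{\mathcal G}[U]$, then $B$ is $(\alpha\phi/2)$-linked in $\mathcal G[U]$.*
3. *Any set of at most $r$ nodes with $b$ ports can be partitioned into cells with at most $2b$ ports in total.*

*Proof.* (1) We may assume $|B|\ge2\Delta$. While some component holds more than $2/3$ of $B$, delete all edges incident to a separator of that component. The order of this component falls geometrically, so $O(|U|^\beta)$ edges are deleted in all. The final components can be grouped into two sides, each holding at least $|B|/3$ ports.

(2) Take a bipartition of $\mathcal G[U]$ crossed by $c$ edges, of which $c'$ lie inside cells. Move each cell to the side that holds most of its ports. At most $c'/\alpha$ ports move, so the resulting cut of $\bar{\mathcal G}[U]$ has at most $c/\alpha$ edges. One of its sides therefore holds at most $c/(\alpha\phi)$ ports of $B$. Before the move, that side held at most $c/(\alpha\phi)+c/\alpha$.

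(3) We prove the bound $f(b)=b(1+14\alpha\ln b)\le 2b$, with $f(0)=0$, by induction on $b$. If the ports are $\alpha$-linked, take connected components. Otherwise, split the set along $c<\alpha b_1$ edges into sides holding $b_1\le b_2$ of its ports. Then $b_1+c\le3b/4$ and $b_2+c<b$, so
$$f(b_1+c)+f(b_2+c)\le f(b)+4c-14\alpha b_1\ln(4/3)\le f(b).\qquad∎$$

We use the following theorem of Chen, Meierhans, Probst Gutenberg and Saranurak [20]. In $\tilde O(\phi^{-4})$ rounds, with high probability, a network with $m$ edges can partition itself into parts that induce subgraphs of conductance at least $\phi$, with $\tilde O(\phi m)$ edges between parts.

**Lemma 3.** *In $\tilde O(r)$ rounds, with high probability, the network finds a partition into cells for which $\bar{\mathcal G}$ has $\tilde O(r)$ edges.*

*Proof.* Start from singletons and repeat the following phase. Let $\bar{\mathcal G}$ have $m$ edges, and subdivide each edge to obtain a simple graph. One round on this graph can be simulated in $O(r)$ rounds, with a leader acting for each cell.

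Apply [20] with $\phi=1/\operatorname{polylog}N$ so small that at most $m/4$ edges are cut. Call an edge of $\bar{\mathcal G}$ *kept* if neither of its halves is cut. Let $U$ be the union of the cells in one part. The part has polylogarithmic diameter, so it can compute $|U|$ in $\tilde O(r)$ rounds.

If $|U|\le r$, all nodes of the connected set $U$ learn $\mathcal G[U]$ and its ports. They replace its cells by the partition of Lemma 2(3). No edge leaving $U$ is kept.

If $|U|>r$, its cells stay unchanged. The ports of its kept edges are $\phi$-linked in $\bar{\mathcal G}[U]$. To see this, extend a bipartition of the cells by placing each subdivision node with one of its neighbors in the part, and apply the conductance bound. By Lemma 2(1) and 2(2), the number of these ports is $\tilde O(|U|^\beta)\le\tilde O(|U|r^{\beta-1})$.

The edges that are not kept have at most $m/2$ ports, and this number at most doubles. The new contracted graph thus has at most $m/2+\tilde O(Nr^{\beta-1})$ edges. After $O(\log N)$ phases, (2) gives the claim. ∎

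From now on the cells are fixed. Every node learns all weighted edges incident to its cell, which takes $O(r)$ rounds.

### C. Routing between ports

A set $B$ of ports is *$\kappa$-routable in $H$* if each $x\in B$ has a random path $\pi_x$ in $H$, from $x$ to a uniformly distributed port of $B$, such that each edge lies on at most $\kappa$ of these paths in expectation. We need three known facts.

- **(F1)** A $\phi$-linked set is $O(\phi^{-1}\log N)$-routable. This is the product multicommodity flow theorem of Leighton and Rao [21].
- **(F2)** A connected multigraph of size $N^{O(1)}$ has a rooted tree of vertex sets, of height $O(\log N)$, with the following properties. The root is the whole vertex set, the leaves are singletons, and the children of each internal set $U$ partition $U$. The set $B(U)$ of all ports of these children is $\operatorname{polylog}N$-routable in the subgraph induced by $U$. This is Räcke's decomposition [22].
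- **(F3)** Suppose polynomially many packets follow given paths of length at most $\ell$, with at most $q$ paths on any edge. Random initial delays deliver them in $\tilde O(q+\ell)$ rounds with high probability [23].

The next lemma is two-step routing [24] with control of the lengths.

**Lemma 4.** *Let $B$ be $\kappa$-routable in a graph $H$ with $N^{O(1)}$ edges and positive edge lengths. Let $\ell(x)$ be the expected length of $\pi_x$. Then $\sum_x\ell(x)$ is at most $\kappa$ times the total edge length. Moreover, given a list of pairs in which each port occurs at most $q$ times, each pair $(x,y)$ can be joined by a path of length at most $4\ell(x)+4\ell(y)$, with $O(\kappa q+\log N)$ paths on any edge.*

*Proof.* The first claim is linearity of expectation. For a pair $(x,y)$, choose a uniform port $z$ and sample $\pi_x$ and $\pi_y$ conditioned to end at $z$. By Markov's inequality, both are at most four times their mean length with probability at least $1/2$. Conditioning on this event at most doubles the expected load of each edge. Sample independently for all pairs, apply the Chernoff bound, and shorten the resulting walks to paths. ∎

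By (F1), the ports of each cell $P$ are $\tilde O(1)$-routable inside $P$. Use unit lengths there, and let $\ell_P(x)$ be the expected path lengths, rounded up. Give the edge of $\bar{\mathcal G}$ with ports $x$ in $P$ and $x'$ in $P'$ the length
$$1+4\ell_P(x)+4\ell_{P'}(x').$$
By Lemma 4, these lengths sum to $\tilde O(N)$.

We broadcast $\bar{\mathcal G}$, with its lengths and the endpoints of its edges, in $\tilde O(r+D)$ rounds. Every node then computes the same tree $\mathcal T$ and the same path distributions from (F2). For $x\in B(U)$, let $\ell_U(x)$ be the expected length of its path in $\bar{\mathcal G}[U]$.

Some ports are too far from the others to take part in a fast computation. Let $Z$ be the set of nodes that carry a port with $\ell_U(x)>r$ for some internal $U\in\mathcal T$.

**Lemma 5.** *We have $|Z|=\tilde O(N/r)$ and $|B(U)|=\tilde O(N^\beta)$. Fix a level of $\mathcal T$. Suppose that, for each internal $U$ on this level, the ports of $B(U)$ located outside $Z$ exchange words in a pattern known to all nodes. If each port sends and receives at most $q\le N^{O(1)}$ words, the exchange takes $\tilde O(q+r)$ rounds with high probability.*

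*Proof.* The sets on one level are disjoint. Lemma 4 therefore gives $\sum_U\sum_x\ell_U(x)=\tilde O(N)$, which bounds $|Z|$.

A $\kappa$-routable set is $(1/\kappa)$-linked. Indeed, a cut with $b_1\le b_2$ ports on its sides is crossed by at least $2b_1b_2/(b_1+b_2)\ge b_1$ paths in expectation. Lemma 2 now bounds $|B(U)|$.

Applied in $\bar{\mathcal G}[U]$, Lemma 4 gives paths of length at most $8r$ and load $\tilde O(q)$. All nodes compute the same such paths. Within a cell, these paths require connections between ports, and each port occurs $\tilde O(q)$ times. The nodes of the cell choose the connections by a second application of Lemma 4.

The first and last connections of a path have length at most $r$. The others are paid for by the edge lengths of $\bar{\mathcal G}$. We obtain paths in $\mathcal G$ of length at most $10r$ and load $\tilde O(q)$, on which each node knows the next hop. Now apply (F3). ∎

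### D. Counting eigenvalues by elimination

Fix a shift $\sigma$ and put $\mathbf A=\mathbf S-\sigma\mathbf I$. The number $\nu(\mathbf A)$ of negative eigenvalues is the number of $\lambda_j$ below $\sigma$. For $U\in\mathcal T$, let $\mathbf A_U$ be the principal submatrix on $U\setminus Z$.

**Lemma 6.** *Suppose that $\mathbf A$, all $\mathbf A_U$, their inverses, and a vector $\mathbf b$ have norm $N^{O(1)}$, and that each node holds its entry of $\mathbf b$. Then, with high probability, in $\tilde O(r+D)$ rounds every node learns $\nu(\mathbf A)$ and its entry of $\mathbf A^{-1}\mathbf b$ to any prescribed inverse polynomial accuracy.*

*Proof.* Let $Y=V\setminus Z$ and $\mathbf R=[\mathbf A_{YZ},\ \mathbf b_Y]$. This matrix has $k=|Z|+1$ columns. We first compute $\nu(\mathbf A_V)$ and $\mathbf X=\mathbf A_V^{-1}\mathbf R$. Only ports of edges with both ends in $Y$ take part. We also write $\mathbf R$ for its restriction to the rows in $U$.

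*Recursion.* Let $U$ be internal, and let $\mathbf A'$ be the direct sum of the matrices of its children. Let $\mathbf E$ have one column for each participating port $(e,u)\in B(U)$, namely the coordinate vector of $u$. Split $\mathbf E=[\mathbf E_0,\mathbf E_1]$ according to whether $e$ joins two children or leaves $U$. Then
$$\mathbf A_U=\mathbf A'+\mathbf E_0\mathbf K\mathbf E_0^T,$$
where $\mathbf K$ has a block $\begin{pmatrix}0&\mathbf A_{uv}\\ \mathbf A_{uv}&0\end{pmatrix}$ for each edge $uv$ between children.

Put $\mathbf T=\mathbf K^{-1}+\mathbf E_0^T\mathbf A'^{-1}\mathbf E_0$. The Woodbury identity gives
$$\mathbf A_U^{-1}=\mathbf A'^{-1}-\mathbf A'^{-1}\mathbf E_0\mathbf T^{-1}\mathbf E_0^T\mathbf A'^{-1} \tag{3}$$
and $\mathbf T^{-1}=\mathbf K-\mathbf K\mathbf E_0^T\mathbf A_U^{-1}\mathbf E_0\mathbf K$. Hence $\|\mathbf T\|$ and $\|\mathbf T^{-1}\|$ are at most some $K=N^{O(1)}$.

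The two Schur complements of $\begin{pmatrix}\mathbf A'&\mathbf E_0\\ \mathbf E_0^T&-\mathbf K^{-1}\end{pmatrix}$ give $\nu(\mathbf A_U)+\nu(-\mathbf K^{-1})=\nu(\mathbf A')+\nu(-\mathbf T)$. Half of the eigenvalues of $\mathbf K$ are negative, so
$$\nu(\mathbf A_U)=\nu(\mathbf A')+\tfrac12\operatorname{tr}\operatorname{sign}(\mathbf T). \tag{4}$$

*Dense operations.* Suppose that $s$ ports each hold one row of two $s\times s$ matrices. We multiply them by the three-dimensional scheme of [25]. Divide the indices into $\lfloor s^{1/3}\rfloor$ nearly equal blocks, and assign each triple of blocks to a port. That port receives two submatrices, multiplies them, and returns the rows to their owners. Each port handles $O(s^{4/3})$ numbers.

A factor with $k$ columns raises this load to $O(s^{4/3}+ks^{1/3})$, which is $\tilde O(r)$. By Lemma 5, one product for every $U$ on a level takes $\tilde O(r)$ rounds.

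The iteration $X\leftarrow2X-X\mathbf TX$, started at $\mathbf T/K^2$, converges to $\mathbf T^{-1}$. The iteration $X\leftarrow(3X-X^3)/2$, started at $\mathbf T/K$, converges to $\operatorname{sign}(\mathbf T)$. Both reach polylogarithmically many correct bits in $O(\log N)$ products.

*Upward pass.* Each port of a set $U$ is to hold its row of $\mathbf E_1^T\mathbf A_U^{-1}[\mathbf E_1,\mathbf R]$. For a cell, this is a local computation once the $O(r)$ nonzero entries in its rows of $\mathbf A$ and $\mathbf b$ have been shared within it. For an internal set, the rows held for its children form $\mathbf E^T\mathbf A'^{-1}[\mathbf E,\mathbf R]$. Formula (3) then yields $\mathbf E^T\mathbf A_U^{-1}[\mathbf E,\mathbf R]$. One global sum of the counts of the cells and the traces in (4) gives $\nu(\mathbf A_V)$.

*Downward pass.* On $U\setminus Z$ we have
$$\mathbf X=\mathbf A_U^{-1}(\mathbf R-\mathbf E_1\boldsymbol\Phi),$$
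where the row of $\boldsymbol\Phi$ for the port $(uv,u)$ is $\mathbf A_{uv}$ times row $v$ of $\mathbf X$. That row was computed at an ancestor of $U$ and is sent across the edge. One more product gives $\mathbf E^T\mathbf X$.

For a cell, $\boldsymbol\Phi$ has $\tilde O(r^\beta N/r)=\tilde O(r)$ entries, by Lemma 2(1) and (2). We broadcast it within the cell, and each node computes its own row of $\mathbf X$.

*The remaining nodes.* Each node of $Z$ obtains its neighbors' rows of $\mathbf X$. It forms its row of the Schur complement $\mathbf A_{ZZ}-\mathbf A_{ZY}\mathbf A_V^{-1}\mathbf A_{YZ}$ and of the reduced right-hand side. These $O(k^2)=\tilde O(r)$ numbers are broadcast. Every node now obtains $\nu(\mathbf A)$ by additivity of inertia, solves for the entries on $Z$, and recovers its own entry. The inverse of this Schur complement is a submatrix of $\mathbf A^{-1}$, so it is polynomially bounded.

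*Precision.* The computation has depth $O(\log^2N)$ in matrix operations. All operands, and the inverses of all matrices that are inverted, have norm $N^{O(1)}$. Each operation thus amplifies rounding and truncation errors by at most $N^{O(1)}$. Numbers of $O(\log^3N)$ bits suffice. ∎

**Theorem 1.** *Let $\mathcal G$ be connected and $\beta$-separable, with $1/2\le\beta<3/4$ and integer weights in $[1,N^a]$. For any given $j$, Algorithm 1 takes $\tilde O(N^{4\beta/3}+D)$ rounds and achieves the following with probability $1-o(1)$. Every node learns $\lambda_j$ to within $N^{-a}$. If $|\lambda_i-\lambda_j|\ge N^{-a}$ for all $i\ne j$, every node also learns its entry of a vector within Euclidean distance $N^{-a}$ of $\mathbf v^{(j)}$ or of $-\mathbf v^{(j)}$.*

> **Algorithm 1: Decentralized computation of an eigenpair.**
> 1. Find the cells of Lemma 3 and broadcast $\bar{\mathcal G}$. Compute $\mathcal T$ and $Z$ locally.
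> 2. Start with an interval containing the spectrum. Let $\eta=N^{-C}$ for a large constant $C=C(a)$.
> 3. While the interval is longer than $\eta$, draw $\sigma$ uniformly from its middle third, compute $\nu(\mathbf S-\sigma\mathbf I)$, and keep the side containing $\lambda_j$.
> 4. Draw $\sigma$ uniformly from the final interval and $\mathbf b$ uniformly from $[-1,1]^N$.
> 5. Solve $(\mathbf S-\sigma\mathbf I)\mathbf x=\mathbf b$. Output $\sigma$ and the normalized vector $\mathbf M^{-1/2}\mathbf x$.

*Proof.* Random numbers are drawn from a sufficiently fine grid of inverse polynomial spacing, and a leader broadcasts the shifts.

The matrix $\mathbf S$ and its principal submatrices on the sets $U\setminus Z$ have $O(N\log N)$ eigenvalues in total. They are fixed before any shift is drawn. Each of the $O(\log N)$ shifts is uniform on an interval of length at least $\eta/3$. With probability $1-o(1)$, all shifts stay $\eta N^{-3}$ away from all these eigenvalues. Lemma 6 then applies at every step, and finally $|\sigma-\lambda_j|\le\eta$.

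Assume the gap condition, and let $\mathbf z$ be a unit eigenvector of $\mathbf S$ for $\lambda_j$. Some entry of $\mathbf z$ has modulus at least $N^{-1/2}$, so $|\mathbf z^T\mathbf b|\ge N^{-2}$ with probability $1-O(N^{-3/2})$. The component of $\mathbf x$ along $\mathbf z$ is then at least $N^{-2}/\eta$, while the rest has norm at most $2N^{a+1/2}$. Since $\mathbf M$ has polynomial condition number, a large $C$ gives the stated accuracy. Normalization needs one global sum. ∎

For $j=2$ and $a\ge1$, the signs of the output satisfy (1) when $N$ is large. The bound is $\tilde O(N^{2/3}+D)$ for $\beta=1/2$ and $\tilde O(N^{8/9}+D)$ for $\beta=2/3$. Further eigenvectors are obtained by repetition.

**Corollary 1.** *On connected planar networks of arbitrary degree, with integer weights in $[1,N^a]$, the conclusions of Theorem 1 can be achieved in $\tilde O(N^{2/3}+D)$ rounds.*

*Proof.* A planar embedding can be computed in $\tilde O(D)$ rounds [26]. Each node $u$ simulates a balanced binary tree whose leaves take over its edges in cyclic order. The new network is planar, with $O(N)$ nodes, degree at most $3$ and diameter $O(D\log N)$.

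Spread the mass $\mathbf M_{uu}$ evenly over the tree of $u$, giving a diagonal matrix $\mathbf M'$. Let $\mathbf K_0$ be the combinatorial Laplacian of the tree edges with unit weights, and $\mathbf K_1$ that of the original edges. Put $\mathbf S_i=\mathbf M'^{-1/2}\mathbf K_i\mathbf M'^{-1/2}$. In Lemma 1, take one column of $\mathbf F$ supported on each tree. Then $\mathbf F^T\mathbf S_1\mathbf F=\mathbf S$.

It therefore suffices to compute the $j$th eigenpair of $h\mathbf S_0+\mathbf S_1$ for a large polynomial $h$, and to apply $\mathbf F^T$ locally. The proof of Theorem 1 covers this matrix. It uses only symmetry, polynomial norm, and the fact that the off-diagonal entries are supported on the edges, where their moduli are at least an inverse polynomial. ∎

## III. Lower bound

In this section $n$ is a large even integer, and
$$\theta=n^{-3},\qquad t=\lceil9\log_2n\rceil,\qquad \tau=n/100 .$$
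Haar probability measure is denoted by $\mu$. For an orthogonal matrix $X$, let $g(X)$ be the distance from $1$ to its spectrum. This is also the smallest singular value of $I-X$. We write $\Pi=X_t\cdots X_1$.

### A. Products of spread sets

Let $n/2\le m\le n$. A Borel set $A\subseteq O(m)$ of positive measure is *spread* if, for $X$ uniform on $A$ and every orthonormal triple $V$, the law of $XV$ is at most $e^\tau$ times the uniform law.

Consider a smooth function $\psi\ge0$ of an orthonormal pair $V=(v_1,v_2)$. Let $\nabla_i\psi(V)\in V^\perp$ be its gradient with respect to moving $v_i$ orthogonally to both vectors. Call $\psi$ *$\Lambda$-regular* if it has mean one and $|\nabla_i\psi|\le\Lambda(1+\psi)$ for $i=1,2$.

**Lemma 7.** *Let $X_1,\dots,X_t$ be independent and uniform on spread sets. Then $\mathbb E\,\psi(\Pi V)=1+O(1/n)$, uniformly over all pairs $V$ and all $n^8$-regular $\psi$.*

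*Proof.* Let $\psi$ be $\Lambda$-regular, let $X$ be uniform on a spread set, and put $\psi'(V)=\mathbb E\,\psi(XV)$. This function has mean one. For a unit vector $w\perp V$,
$$\langle w,\nabla_i\psi'(V)\rangle=\mathbb E\,\langle Xw,\nabla_i\psi(XV)\rangle .$$

Call a triple $(V',w')$ *aligned* if $\langle w',\nabla_i\psi(V')\rangle>\frac14|\nabla_i\psi(V')|$. Outcomes in which $(XV,Xw)$ is not aligned contribute at most $\frac\Lambda4(1+\psi'(V))$.

For fixed $V'$, the aligned $w'$ lie in a spherical cap of measure at most $e^{-(m-2)/32}$. Since the set is spread and $1+\psi$ has mean two, aligned outcomes contribute at most
$$2\Lambda e^{\tau-(m-2)/32}\le\Lambda/4.$$
Hence $\psi'$ is $(\Lambda/2)$-regular.

After $t$ steps, $\Psi(V)=\mathbb E\,\psi(\Pi V)$ is $(1/n)$-regular. Any two pairs are joined by the moves
$$(v_1,v_2)\to(z,v_2)\to(z,w_2)\to(w_1,w_2),\qquad z\perp v_2,w_2 .$$
Each move turns one vector through an angle of at most $\pi$, orthogonally to the other. So $\log(1+\Psi)$ varies by at most $3\pi/n$. As $\Psi$ has mean one, the claim follows. ∎

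**Lemma 8.** *Under the same assumptions, $\mathbb P(g(\Pi)<\theta)\ge\theta^2/64$.*

*Proof.* For $0<\rho\le1-\theta^2/16$, put
$$P_\rho=\frac{1-\rho^2}{\det(I-\rho\Pi)}=(1-\rho^2)\int|u-\rho\Pi u|^{-m}\,du .$$
The integral is over the uniform law on the unit sphere. The equality is the polar formula for the volume of an ellipsoid.

If $\Pi$ were Haar distributed, $\mathbb EP_\rho$ would be the integral of the Poisson kernel, which is $1$. By Molien's formula, $\mathbb E\det(I-\rho\Pi)^{-2}$ would be the Hilbert series of the $O(m)$-invariant polynomials in two vectors. These are freely generated by the three inner products [27], so that series is $(1-\rho^2)^{-3}$.

Fix unit vectors $u,u'$, and write $u=Vc$ and $u'=Vc'$ for an orthonormal pair $V$. The function
$$V'\mapsto|u-\rho V'c|^{-m}\,|u'-\rho V'c'|^{-m}$$
has logarithmic gradients at most $2m/(1-\rho)\le n^8$. So does its first factor alone. Normalize these functions, apply Lemma 7, and integrate over $u,u'$. We obtain the Haar moments up to a factor $1+o(1)$:
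$$\mathbb EP_\rho=1+o(1),\qquad \mathbb EP_\rho^2=\frac{1+o(1)}{1-\rho^2}. \tag{5}$$

Take $\rho_0=1-\theta^2/2$ and $\rho_1=1-\theta^2/16$. For $|z|=1$ we have $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$. If $|1-z|\ge\theta$, then
$$|1-\rho_1z|^2-|1-\rho_0z|^2\ge 7\theta^4/16-\theta^4/4>0 .$$
On the event $g(\Pi)\ge\theta$ it follows that
$$P_{\rho_1}\le\frac{1-\rho_1^2}{1-\rho_0^2}P_{\rho_0}\le\frac14P_{\rho_0}.$$
By (5), the event $g(\Pi)<\theta$ therefore contributes at least $1/2$ to $\mathbb EP_{\rho_1}$. Also $\mathbb EP_{\rho_1}^2\le16/\theta^2$. The Cauchy–Schwarz inequality completes the proof. ∎

### B. Large rectangles

A *rectangle* is a product $A_1\times\dots\times A_t$ of Borel sets. We remove the spread assumption by a density increment in the style of [28]. The dimension is reduced by a map familiar from random matrix theory [29]. It plays the role that the Schur complement plays in [13].

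**Lemma 9.** *Let $R\subseteq O(n)^t$ be a rectangle with $\mu(R)\ge e^{-n^2/3000}$. A uniform point of $R$ has $g(\Pi)<\theta$ with probability at least $\theta^2/128$.*

*Proof.* Let $p(m,\delta)$ be the infimum of this probability over rectangles in $O(m)^t$ of measure at least $\delta$. Set $p(m,\delta)=1$ for $\delta>1$. We show that, for $n/2\le m\le n$,
$$p(m,\delta)\ge(1-1/n)\min\{\theta^2/64,\ p(m-3,e^{\tau/4}\delta)\}. \tag{6}$$
Starting from $m=n$ and $\delta=e^{-n^2/3000}$, the second argument exceeds $1$ after $\lfloor n/6\rfloor$ applications. So (6) proves the lemma.

*Partitioning.* Let $R=\prod A_i$ have measure at least $\delta$, and put $\epsilon=n^{-2}$. For a triple $V$, the *fibres* of $V$ are the sets $\{X:XV=V'\}$, each with its uniform probability measure. Call a Borel set $A'\subseteq A_i$ of positive measure *heavy* if, for some $V$, every fibre that meets $A'$ meets it in measure at least $e^{\tau/2}\mu(A_i)$.

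Remove from $A_i$ a maximal disjoint family of heavy sets. This family is countable. Call the remainder $A_i^*$. By maximality, for every $V$, almost every fibre meets $A_i^*$ in measure less than $e^{\tau/2}\mu(A_i)$. Thus $A_i^*$ is spread whenever $\mu(A_i^*)\ge\epsilon\mu(A_i)$.

Partition $R$ into $\prod A_i^*$ and the rectangles
$$R'=A_1^*\times\dots\times A_{i-1}^*\times A'\times A_{i+1}\times\dots\times A_t ,$$
where $A'$ is one of the sets removed from $A_i$. Discard every rectangle that has a factor $A_j^*$ of measure below $\epsilon\mu(A_j)$. This loses a fraction at most $t\epsilon$ of $R$. If $\prod A_i^*$ survives, Lemma 8 applies to it.

*Slicing.* Consider a surviving $R'=\prod B_j$, and let $V$ be the triple belonging to $A'$. Define triples $V_0,\dots,V_t$ by $V_{i-1}=V$ and $V_j=X_jV_{j-1}$ for all $j$. Let $f_j$ be the measure of $B_j$ within the fibre $\{X:XV_{j-1}=V_j\}$. Given the triples, a uniform point of $R'$ is uniform on a product of subsets of these fibres. This *slice* has measure $\prod f_j$.

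We always have $f_i\ge e^{\tau/2}\mu(A_i)$. For $j>i$, the conditional density of $V_j$ given $V_{j-1}$ is $f_j/\mu(B_j)$. It is therefore below $\epsilon$ with probability at most $\epsilon$. For $j<i$, the same holds for $V_{j-1}$ given $V_j$. Except with probability $t\epsilon$, the slice has measure at least
$$e^{\tau/2}\epsilon^{2t}\mu(R)\ge e^{\tau/4}\delta .$$

*Reducing the dimension.* Complete each $V_j$ to an orthogonal matrix $O_j$. On the slice,
$$X_j=O_j\operatorname{diag}(I_3,Y_j)O_{j-1}^T,$$
and $(Y_1,\dots,Y_t)$ is uniform on a rectangle in $O(m-3)^t$ of measure $\prod f_j$. The product $\Pi$ is orthogonally conjugate to $\Omega\operatorname{diag}(I_3,\Pi')$, where $\Omega=O_0^TO_t$ and $\Pi'=Y_t\cdots Y_1$.

The leading $3\times3$ block of $\Omega$ is $\Omega_{11}=V_0^TV_t$. Under Haar measure, $V_t$ is uniform and independent of $V_0$. Hence $I-\Omega_{11}$ is almost surely invertible. Put
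$$\Theta=\Omega_{22}+\Omega_{21}(I-\Omega_{11})^{-1}\Omega_{12}.$$
For any $y$, the vector $x=(I-\Omega_{11})^{-1}\Omega_{12}y$ satisfies $\Omega(x,y)=(x,\Theta y)$. So $\Theta$ is orthogonal. Taking $y=\Pi'u$ gives
$$\Omega\operatorname{diag}(I_3,\Pi')(x,u)-(x,u)=(0,\ \Theta\Pi'u-u).$$
Since $|(x,u)|\ge|u|$, we get $g(\Pi)\le g(\Theta\Pi')$.

The matrix $\Theta$ is constant on the slice and can be absorbed into the last factor. Each large slice therefore has $g(\Pi)<\theta$ with probability at least $p(m-3,e^{\tau/4}\delta)$. As $2t\epsilon\le1/n$, this proves (6). ∎

Now let $t$ parties each hold one matrix $X_i\in O(n)$. They communicate on a common blackboard and share random bits. Call an input *near* if $g(\Pi)<\theta$, and *far* if $g(\Pi)\ge1/(2n)$.

**Lemma 10.** *A protocol that distinguishes near from far inputs with error at most $0.4$ uses $\Omega(n^2/\log n)$ bits.*

*Proof.* For Haar measure on $SO(n)$ with $n$ even, the one-point density of the eigenangles on $[0,\pi]$ is at most $(n-1)/\pi$ [30]. So there is no eigenangle below $1/n$ with probability at least $1-1/\pi$. Far inputs thus have measure at least $\frac12(1-1/\pi)>1/3$.

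Repeat the protocol $O(\log n)$ times to reduce the error to $n^{-7}$. Fix the random bits so that the wrongly answered inputs have measure at most $n^{-7}$. If the resulting protocol uses $b$ bits, the inputs answered "far" form at most $2^b$ disjoint rectangles, of total measure at least $1/4$.

Suppose $b\le n^2/3000$. Then the rectangles too small for Lemma 9 have total measure $o(1)$. The others contain near inputs of measure $\Omega(\theta^2)=\Omega(n^{-6})$, a contradiction. ∎

### C. A strip with a backbone

**Theorem 2.** *There is a constant $a$ such that, for infinitely many $N$, there is a $\frac12$-separable graph with $N$ nodes, degree at most $6$ and diameter $O(N^{1/3}\log N)$ that has the following property. Suppose an algorithm with $B$-bit messages finds a spectral bisection with probability at least $2/3$, for every choice of integer weights in $[1,N^a]$ with $\lambda_3-\lambda_2\ge N^{-a}$. Then it needs*
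$$\Omega\big(N^{2/3}/(B\log^4N)\big)$$
*rounds. This holds even if the nodes know the topology and share random bits. The same bound holds for estimating $\lambda_2$ to within $N^{-a}$.*

*Proof.* We turn the algorithm into a protocol for Lemma 10.

*Step 1: a small dense graph.* Let $C$ be the orthogonal map of $(\mathbb R^n)^t$ given by $(Cx)_{i+1}=X_ix_i$, with indices modulo $t$. Its eigenvalues are all the $t$th roots of the eigenvalues of $\Pi$, so $g(\Pi)/t\le g(C)\le g(\Pi)$. The matrix $Q=(I-C)^T(I-C)$ has smallest eigenvalue $g(C)^2$. Its quadratic form is $\sum_i|x_{i+1}-X_ix_i|^2$, which has one term of norm $2$ for each party.

Choose a public uniform unit vector $u$, and put
$$Q'=Q-(2nt)^{-2}uu^T,\qquad \xi=n^{-5}.$$
For far inputs, $Q'\succeq0$. For near inputs, $u$ has inner product of modulus at least $1/n$ with a fixed lowest unit eigenvector of $Q$, with probability $1-o(1)$. In that case
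$$\lambda_{\min}(Q')\le\theta^2-(2n^2t)^{-2}\le-2\xi.$$
All other eigenvalues of $Q'$ are nonnegative, by interlacing.

Let $d=tn+2$, and fix $\chi\in\{\pm d^{-1/2}\}^d$ orthogonal to $\mathbf 1$. Choose a public uniform isometry $J$ from $\mathbb R^{tn}$ onto $\{\mathbf 1,\chi\}^\perp$. Then
$$H=JQ'J^T-\xi\chi\chi^T=\sum_iH_i,$$
where party $i$ knows $H_i$, $H_i\mathbf 1=0$ and $\|H_i\|\le3$. The public terms are assigned to party 1.

For $p\ne p'$, party $i$ defines the weight $w^{(i)}_{pp'}=4-(H_i)_{pp'}\in[1,7]$. The sum of these $t$ weighted complete graphs has combinatorial Laplacian
$$\Gamma=4t(dI-\mathbf 1\mathbf 1^T)+H .$$
Outside the exceptional event above, the second eigenvalue of $\Gamma$ is at distance at least $\xi$ from all the others. There are two cases.

- For far inputs it equals $4td-\xi$, and its eigenvector is $\chi$.
- For near inputs it is at most $4td-2\xi$. Its eigenvector $v$ is, up to sign, a uniform unit vector of $\{\mathbf 1,\chi\}^\perp$.

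In the second case $\|v\|_1\ge0.7\sqrt d$ with probability $1-o(1)$. Indeed, $v$ is a normalized projection of a Gaussian vector, and $\sqrt{2/\pi}>0.7$.

*Step 2: the network.* The lower layer is a grid with $d$ rows and $\ell=td+(t-1)n^2$ columns. The columns form $t$ *blocks* of width $d$, separated by stretches of width $n^2$. In the first row, *backbone* edges join column $kd$ to column $(k+1)d$ for every $k\geq1$ for which both exist. This layer is planar.

Above each column of each block, place a vertical path of $d$ new nodes. Join each new node to the grid node below it.

The degree is at most $6$. Projection onto the lower layer is at most two-to-one and sends edges to edges or points. The weighted planar separator theorem [15] therefore shows that the graph is $\frac12$-separable. It has $N=dn_0=\Theta(n^3\log^2n)$ nodes, where $n_0=\ell+td$. Its diameter is $O(d+\ell/d)=O(n\log n)$.

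*Wire* $p$ consists of row $p$, the $p$th vertical path above each block, and the edge joining each of these paths to row $p$. Each wire is a tree with $n_0$ nodes. Let $h$ be a large power of $N$, and assign weights as follows.

- Edges of wires have weight $h$.
- In block $i$, the edge from the $p$th vertical path to row $p'\neq p$ has weight $w^{(i)}_{pp'}/2$, rounded to a multiple of $1/h$.
- All other edges have weight $1/h$.

Multiplying all weights by $h$ makes them integers without changing $\mathbf L$.

Put $\hat{\mathbf M}=\mathbf M/h$, whose diagonal entries lie in $[1,4]$. Let $\mathbf K_0$ be the combinatorial Laplacian of the wires with unit weights, and $\mathbf K_1$ that of the other edges. With $\mathbf S_i=\hat{\mathbf M}^{-1/2}\mathbf K_i\hat{\mathbf M}^{-1/2}$, we have $h\mathbf S=h\mathbf S_0+\mathbf S_1$.

Lemma 1 applies with $K=4N^2$. The columns of $\mathbf F$ are the normalized vectors $\hat{\mathbf M}^{1/2}\mathbf 1_{\text{wire}}$. Each wire has $\hat{\mathbf M}$-mass $2(n_0-1)+O(N/h)$, so
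$$\mathbf F^T\mathbf S_1\mathbf F=\Gamma/(2n_0-2)+O(N^{O(1)}/h).$$
For $h$ large, $\lambda_3-\lambda_2\ge\xi/(4n_0h)$. Choose $a$ so large that the weights are admissible and $N^{-a}\le\xi/(20n_0h)$. An estimate of $\lambda_2$ to within $N^{-a}$ then separates the two cases.

For $z\in\mathbb R^d$, let $\hat z\in\mathbb R^N$ equal $z_p/\sqrt{n_0}$ on wire $p$. Up to sign, $\mathbf v^{(2)}$ is within $o(1)$ of $\hat\chi$ for far inputs, and of $\hat v$ for near inputs. Let $\mathbf y$ satisfy (1).

- For far inputs, $|\mathbf y^T\hat\chi|\ge0.89\sqrt N$.
- For near inputs, $|\mathbf y^T\hat v|\ge0.62\sqrt N$. Since $\hat v\perp\hat\chi$, Bessel's inequality gives $|\mathbf y^T\hat\chi|\le0.79\sqrt N$.

So $|\mathbf y^T\hat\chi|$ decides the problem with error $1/3+o(1)$.

*Step 3: simulation.* We use the moving-cut argument of [31], [32]. Let the algorithm take $T\le n^2/2$ rounds. Only nodes in the columns of block $i$ have input that depends on $X_i$. Party $i$ therefore knows the initial state of all columns strictly between blocks $i-1$ and $i+1$. For $i=1$ and $i=t$, this interval extends to the end of the strip.

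In each round, every party gives up one column at each end of its interval that faces another party. For $T$ rounds the intervals still cover the strip. To advance its remaining columns, a party lacks only the messages on backbone edges that enter its interval. There is at most one such edge at each end. Some party knows the state of its sender and writes the message on the blackboard.

Each round thus costs $O(tB)$ bits. At the end, each column is assigned to one party that still simulates it. The parties compute $\mathbf y^T\hat\chi$, or announce the estimate of $\lambda_2$, with $O(t\log N)$ further bits.

Lemma 10 gives $T=\Omega(n^2/(B\log^2n))$. This bound also holds when $T>n^2/2$. Since $n^2=\Theta(N^{2/3}/\log^{4/3}N)$, the theorem follows. ∎

## IV. Comparison with wave equation clustering

Table I lists the guarantees on $\frac12$-separable networks with polynomially bounded weights.

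**Table I. Rounds needed for the second eigenpair.**

| Method | Rounds | Condition |
|---|---|---|
| Waves and local DMD [4] | $4N$ | exact real messages |
| Collecting the graph | $O(N)$ | none |
| Power method [5] | $\tilde O(\varepsilon^{-2})$ | $\lambda_2$ to within $\varepsilon$ |
| Inverse iteration with [6] | $N^{o(1)}(\sqrt N+D)$ per solve | number of solves depends on the relative gap |
| Theorem 1 | $\tilde O(N^{2/3}+D)$ | any inverse polynomial gap |
| Any algorithm (Theorem 2) | $\tilde\Omega(N^{2/3})$ | worst case, some inverse polynomial gap, $O(\log N)$-bit messages |

The linear step count of [4] is therefore not optimal on these networks when $D\le N^{1-\Omega(1)}$. On the other hand, Theorem 2 allows arbitrary local computation. With messages of polylogarithmic length, no change of the propagation law and no replacement for DMD can lower the worst-case exponent below $2/3$.

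Theorem 2 also separates two basic tasks. On its networks, a Laplacian system can be solved to high accuracy in $N^{1/2+o(1)}$ rounds [6]. The signs of the second eigenvector take polynomially longer.

These comparisons are asymptotic. We have not optimized the logarithmic factors or the local computation in Algorithm 1. When the gap is large, wave propagation is simpler and can be much faster.

## V. Conclusions

On bounded-degree networks with square-root separators and polynomially bounded weights, spectral bisection with an inverse polynomial gap can be computed in $\tilde O(N^{2/3}+D)$ rounds, and the exponent $2/3$ cannot be lowered. The same balance appears in both proofs. A network can contain about $N^{1/3}$ parallel paths of length $N^{2/3}$. Travelling along these paths takes as long as sending their full interaction matrix over a single link.

Three questions remain open. The hard networks have two layers, so a smaller exponent may be possible for the second eigenvector of planar networks. The hard networks are also weighted, and we prove no lower bound for unit weights. Finally, for three-dimensional networks our bounds leave the exponent between $2/3$ and $8/9$.
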